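# Realization of Every Peano Continuum as a Topological Fractal Using Stable Recurrent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which connected compact spaces are attractors of recurrent systems that read a finite alphabet and forget their initial state. Hata showed in 1985 that such a space is locally connected, and he asked about the converse. We prove it: every Peano continuum has a compatible metric in which it is the union of its images under three weak contractions. Two suffice if the continuum has no free arc. Using the error estimate for stable recurrent models and a robustness radius, we refine a sequence of stable models on finite trees until their outputs fill the continuum.

## I. Introduction

A recurrent system that forgets its initial state assigns a state to every infinite input history. For a finite input alphabet these states form a compact set, the attractor of an iterated function system [3]. Three questions about this set arise: (i) Which connected spaces can occur? (ii) Does a more complicated space need a larger alphabet? (iii) Can the forgetting be certified by a Lyapunov function?

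Hata [4] proved that a connected attractor of finitely many weak contractions is locally connected, that is, a Peano continuum. He asked whether every Peano continuum arises in this way. The question is understood up to homeomorphism and is now usually phrased as follows: *is every Peano continuum a topological fractal?* [9], [10].

With a uniform contraction rate the answer is negative, even in dimension one, by an example of Banakh and Nowak [5]. For weak contractions, Dumitru [8] gave a positive answer for continua with a free arc. Nowak [9] treated continua that contain a self-regenerating fractal with nonempty interior. The closest earlier result known to us is due to Karasová and Vejnar [10], who treated continua with uncountably many local cut points and also studied the number of maps needed. Each of these results assumes that some part of the space has a special structure.

In this paper, we remove such assumptions by an idea from the robustness analysis of recurrent neural networks. Liu, Amini, Takáč and Motee [1], building on the stable models of Miller and Hardt [2], observe that errors of size $\xi$ per step move a $\lambda$-contractive state by at most $\xi/(1-\lambda)$. Every nominal sequence therefore keeps its class as long as this quantity is below a robustness radius. We introduce such errors on purpose. They move finitely many nominal trajectories into unused parts of the continuum, where new hidden states can be attached without disturbing the old dynamics.

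*Our Contributions:* We answer Hata's question affirmatively for every Peano continuum, with at most three maps (Theorem 3). If there is no free arc, we use two maps, which is the least possible number for a space with more than one point. In that case we also obtain a dissipation inequality (Theorem 2). The main new step copies one unused edge of a tree model into arbitrarily many edges, each at least half as long.

Notation and the problem are fixed in §II and §III. The local perturbations are built in §IV. Tree models and their error estimates occupy §V. The refinement step and the main theorems are proved in §VI, and examples follow in §VII.

## II. Mathematical Notations

A *Peano continuum* is a nonempty compact, connected, locally connected metrizable space. A *free arc* is an open subset homeomorphic to $(0,1)$. We use two classical facts about a Peano continuum:

- It is a continuous image of $[0,1]$ (Hahn–Mazurkiewicz, see [13]).
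- It has a compatible *geodesic* metric, in which any two points are the endpoints of an isometric copy of an interval (Bing [11], Moise [12]).

Such a copy, possibly a single point, is a *segment*. A *polygonal path* is a concatenation of finitely many segments. The length of a path $\gamma$ is $\operatorname{len}(\gamma)$, and we also write $\gamma$ for its image. The closed ball of radius $r$ about $q$ is $B(q,r)$.

A *tree* is a finite connected metric graph without cycles. Its path metric is always denoted by $\rho$.

Words are read from left to right. For $w=w_1\cdots w_n$ we put $|w|=n$ and $f_w=f_{w_n}\circ\cdots\circ f_{w_1}$. The empty word is $\varnothing$, and every word is a prefix of itself.

## III. Problem Statement

Let $(X,d)$ be a compact metric space and let $f_1,\dots,f_m:X\to X$ be continuous. An input word $w$ drives the recurrence $x(n)=f_{w_n}(x(n-1))$. The space $X$ is a *topological fractal with $m$ maps* if these maps can be chosen so that

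$$X=f_1(X)\cup\dots\cup f_m(X) \tag{1}$$

and

$$\lim_{n\to\infty}\ \max_{|w|=n}\ \operatorname{diam} f_w(X)=0 . \tag{2}$$

By compactness, (2) does not depend on the compatible metric. A map $f$ is a *weak contraction* for a metric $d^*$ on $X$ if $d^*(fx,fy)<d^*(x,y)$ whenever $x\ne y$. The following equivalence is known [6], [7], and we include its short proof.

**Lemma 1.** *Condition (2) holds if and only if all $f_i$ are weak contractions for some compatible metric.*

*Proof.* Assume (2) and put
$$d^*(x,y)=\sup_w\,(2-2^{-|w|})\,d(f_wx,f_wy).$$
This metric dominates $d$. It is continuous, being a uniform limit of finite maxima, so it is compatible. If $d^*(f_ix,f_iy)>0$, its supremum is attained at some word $w$. The word $iw$ then gives a strictly larger value for $(x,y)$.

Conversely, let the $f_i$ be weak contractions for $d^*$ and let $\theta>0$. By compactness there is $c>0$ such that each $f_i$ reduces every distance that is at least $\theta$ by at least $c$. No distance increases. Hence, after a bounded number of steps, all distances are below $\theta$. ∎

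Our *objective* is to obtain (1) and (2) for an arbitrary Peano continuum, with a bound on $m$ that does not depend on the continuum.

**Standing assumption.** From here through Theorem 2, $X$ is a Peano continuum with more than one point and no free arc. The metric $d$ is geodesic and is scaled so that $\operatorname{diam}X\le 1/128$.

A segment with nonempty interior would contain a free arc. Therefore every finite union of segments is closed and nowhere dense in $X$.

## IV. Construction of Perturbations

We need bump functions of small support such that every point of the support can reach a given radial segment with little change in the value of the bump.

**Lemma 2.** *There is a dense set $G\subset X$ with the following property. For each $q\in G$ and $R>0$ there is a function $u(x)=\psi(d(x,q))$, where $\psi$ is Lipschitz and nonincreasing, $\psi(0)=1$, and $\psi=0$ on $[R,\infty)$, for which the following holds. If $\alpha$ is a segment of length at least $R$ with endpoint $q$, then every $x\in B(q,R)$ is joined to $\alpha$ by a polygonal path $\gamma\subset B(q,3R)$ with*

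$$\operatorname{len}(\gamma)\le 4R,\qquad \operatorname{len}(u\circ\gamma)\le 1/32 . \tag{3}$$

*Proof.* Take a countable dense set $Q\subset X$ and fix a segment $[a,a']$ for each pair $a,a'\in Q$. Let $G$ be the complement of the union of these segments. It is dense by Baire's theorem. Fix $q\in G$.

We first claim that for each $r>0$ there is $r^-\in(0,r)$ such that any two points of the sphere $S=\{d(\cdot,q)=r\}$ are joined by a polygonal path of length at most $3r$ inside the annulus
$$\{r^-\le d(\cdot,q)\le 3r\}.$$
Choose a finite set $Q_0\subset Q$ such that each point of $S$ is within $r/4$ of $Q_0$. Given $x,y\in S$, take $a,a'\in Q_0$ within $r/4$ of $x,y$, respectively. Go from $x$ to $a$ by a segment, then along $[a,a']$, then to $y$ by a segment. The total length is at most $3r$, so the path stays within $5r/2$ of $q$. Its first and last pieces stay at distance at least $3r/4$ from $q$. The finitely many possible middle pieces avoid $q$. This proves the claim.

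Put $r_1=R$, $r_{j+1}=r_j^-/4$ for $1\le j\le31$, and $r_{33}=0$. The intervals $[r_j^-,3r_j]$, $1\le j\le 32$, are disjoint. Let $\psi=(j-1)/32$ on the $j$-th interval, $\psi=0$ beyond $3R$, and $\psi(0)=1$. Interpolate linearly in the gaps. Then $\psi(r_j)=(j-1)/32$ for all $j\le33$.

Given $x\in B(q,R)$, move along a segment toward $q$ until the distance to $q$ first equals some $r_j$. This piece has length at most $R$, and $u$ changes monotonically along it by at most $1/32$. If $j=33$, we have reached $q\in\alpha$. Otherwise, use the claim to continue to the point of $\alpha$ at distance $r_j$ from $q$. This second piece has length at most $3R$, and $u$ is constant on it. ∎

These functions allow us to attach new edges to the target of a tree-valued map.

**Lemma 3.** *Let $T$ be a tree and let $\varphi:X\to T$ be $L$-Lipschitz. Let $(q_w)_{w\in W}$ be finitely many points of $G$ whose balls $B(q_w,3R)$ are disjoint, and let $u_w$ be the corresponding functions of Lemma 2. Form a tree $T'$ by attaching, for each $w$, a new interval $E_w$ of length $\ell_w$ at $\varphi(q_w)$ by one endpoint. Then there is a Lipschitz map $\varphi':X\to T'$ such that:*

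*(a) $\varphi'=\varphi$ outside the balls $B(q_w,2R)$, and $\rho(\varphi'x,\varphi x)\le 2LR+\max_w\ell_w$ for all $x$.*

*(b) For $x\in B(q_w,R)$, the point $\varphi'(x)$ lies on $E_w$ at distance $\ell_wu_w(x)$ from $\varphi(q_w)$.*

*(c) For all $x,y\in X$,*
$$\rho(\varphi'x,\varphi'y)\le 3L\,d(x,y)+\sum_w\ell_w\,|u_w(x)-u_w(y)| .$$

*Proof.* Let $P_{w,s}$ be the nearest-point projection of $T$ onto its closed ball of radius $s$ about $\varphi(q_w)$. In a tree,
$$\rho(P_{w,s}t,P_{w,s'}t')\le\rho(t,t')+|s-s'|.$$
On $B(q_w,3R)$ define
$$\bar\varphi(x)=P_{w,s(x)}(\varphi x),\qquad s(x)=2L\max\{0,\,d(x,q_w)-R\},$$
and put $\bar\varphi=\varphi$ elsewhere.

If $d(x,q_w)\ge2R$, then $s(x)\ge L\,d(x,q_w)$, so $\bar\varphi(x)=\varphi(x)$. Hence $\bar\varphi$ is $3L$-Lipschitz near every point. Since $d$ is geodesic, it is $3L$-Lipschitz on $X$. It is within $2LR$ of $\varphi$, and it equals $\varphi(q_w)$ on $B(q_w,R)$.

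Define $\varphi'$ by (b) on the balls $B(q_w,R)$ and by $\bar\varphi$ elsewhere. Then (a) and (c) follow from the triangle inequality, and (c) shows that $\varphi'$ is Lipschitz. ∎

## V. Stable Tree Models and Their Error Estimates

Our maps will have the form $f_i=g_i\circ\varphi$. The encoder $\varphi$ sends a point of $X$ to a hidden state in a tree, and the decoders $g_i$ send it back. For a continuous encoder, define the compatible metric

$$d_\varphi(x,y)=d(x,y)+\rho(\varphi x,\varphi y). \tag{4}$$

The *$\varphi$-cost* of a path $\gamma$ is its length in this metric, namely $\operatorname{len}(\gamma)+\operatorname{len}(\varphi\circ\gamma)$. A path of cost $c$, parametrized at constant speed on an interval of length $\ell>c$, is a $(c/\ell)$-Lipschitz map into $(X,d_\varphi)$.

**Definition 1.** Let $T=K\cup E$ be a tree, where $K$ is a subtree with more than one point and $E$ is an interval of length $\ell>0$ attached to $K$ at one endpoint $b$. We call $E$ the *spare edge*. Let $\varphi:X\to T$ be Lipschitz, and let $g_1,g_2:T\to X$ be constant on $E$. Put
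$$F_i=\varphi\circ g_i,\qquad A=g_1(T)\cup g_2(T).$$
These data form a *stable tree model* if:

- **(M1)** $d_\varphi(g_is,g_it)\le\lambda\,\rho(s,t)$ for some $\lambda\in(0,1)$ and all $s,t,i$.
- **(M2)** $F_1(T)\cup F_2(T)=T$.
- **(M3)** $A$ is nowhere dense in $X$.
- **(M4)** Every point of $X$ is joined to $A$ by a polygonal path of $\varphi$-cost at most $\ell/4$.

**Lemma 4.** *A stable tree model exists.*

*Proof.* Take $q\in G$ and $R=\max_x d(x,q)$. Let $\alpha$ be a segment from a farthest point to $q$. Put $T=[0,1]$, $K=[0,3/4]$, $E=[3/4,1]$, and let $\varphi$ be the function $u$ of Lemma 2.

Along $\alpha$, the function $\varphi$ rises monotonically from $0$ to $1$. Cut $\alpha$ at a point where $\varphi=1/2$. Each piece has cost at most $1/2+1/128<3/4$. Let $g_1,g_2$ traverse these pieces at constant speed on $K$ and be constant on $E$. Then (M1)–(M3) hold with $A=\alpha$. By (3), every point is joined to $A$ at cost at most $4R+1/32\le1/16=\ell/4$. ∎

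By (M1), both transitions $F_i$ are $\lambda$-contractions of $T$. Define the *nominal states* $t_w=F_w(b)$. The next lemma is the estimate behind [1, Theorem 1].

**Lemma 5.** *Suppose that states $\tilde t_w\in T$ are given on a prefix-closed set of words, with $\tilde t_\varnothing=b$ and $\rho(\tilde t_{wi},F_i\tilde t_w)\le\xi$. Then*

$$\rho(\tilde t_w,t_w)\le \frac{\xi}{1-\lambda}. \tag{5}$$

*Proof.* The initial error is zero, and $\rho(\tilde t_{wi},t_{wi})\le\xi+\lambda\,\rho(\tilde t_w,t_w)$. The bound follows by induction. ∎

We will redefine the decoders on $E$, so we need nominal trajectories that do not return there. Call a nonempty word *admissible* if $t_v\notin E$ for each of its nonempty prefixes $v$.

**Lemma 6.** *Let $U_0,\dots,U_N$ be nonempty open subsets of $T\setminus E$. There are admissible words $w^0,\dots,w^N$, none a prefix of another, with $t_{w^j}\in U_j$.*

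*Proof.* By (M2), the sets $F_w(T)$ with $|w|=n$ cover $T$. Each contains $t_w$ and has diameter at most $\lambda^n\operatorname{diam}T$. The set $U_j$ contains an arc of positive length at positive distance from $T\setminus U_j$. Hence there is $c>0$ such that, for all large $n$, $U_j$ contains at least $c\lambda^{-n}$ distinct states $t_w$ with $|w|=n$.

For such a word, write $w=vv'$, where $v$ is the longest prefix with $t_v\in E$. This prefix exists because $b\in E$, and $v'$ is nonempty. Both $F_i$ are constant on $E$, so $t_{vz}=t_z$ for every nonempty word $z$. Thus $v'$ is admissible and $t_{v'}=t_w$.

Consequently, at least $c\lambda^{-n}$ admissible words of length at most $n$ lead to $U_j$. Since $c\lambda^{-n}/n\to\infty$, there are $N+1$ such words with a common length $n_j$.

Choose one word for each $j$, in order of nonincreasing $n_j$. Each word already chosen has exactly one prefix of length $n_j$, so it excludes at most one of the $N+1$ candidates. A candidate therefore always remains. ∎

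## VI. Refinement and Convergence

We now use the spare edge to improve a model. The edge is copied along the words of Lemma 6, with a small loss of length at each letter. One of the final copies becomes the next spare edge. The others trace paths to a fine net of $X$.

**Theorem 1.** *For every stable tree model there is another one, written with primes, such that:*

- ***(R1)*** *$T'$ is obtained by attaching finitely many intervals of length at most $\ell$ at points of $T$. Moreover, $T\subset K'$ and $\ell'=\ell/2$.*
- ***(R2)*** *$g_i'=g_i$ on $K$, and $\varphi'=\varphi$ on $A$.*
- ***(R3)*** *$\rho(\varphi'x,\varphi x)\le2\ell$ for all $x\in X$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $\varphi$, and put
$$\delta=\frac{\ell}{32(1+3L)} .$$

*Step 1: nominal words and their robustness radius.* Choose $x_1,\dots,x_N$ so that every point of $X$ is within $d$-distance $\delta$ of one of them. By (M4), there is a polygonal path $\gamma_j$ of $\varphi$-cost at most $\ell/4$ from a point $g_{i_j}(s_j)$ to $x_j$. Since the decoders are constant on $E$, we may take $s_j\in K$. The set
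$$Z=A\cup\gamma_1\cup\dots\cup\gamma_N$$
is compact and nowhere dense.

Apply Lemma 6 to the nonempty open sets
$$U_0=T\setminus E,\qquad U_j=\{t\in T\setminus E:\ \rho(t,s_j)<\ell/8\}\quad(1\le j\le N).$$
Let $W$ be the set of nonempty prefixes of the resulting words $w^0,\dots,w^N$, and let $n$ be their greatest length. For $w\in W\cup\{\varnothing\}$ put
$$\ell_w=\ell\Big(1-\frac{|w|}{2n}\Big)\in[\ell/2,\ell].$$
Following [1], define the robustness radius
$$\varepsilon=\min\Big\{\min_{w\in W}\rho(t_w,E),\ \min_{0\le j\le N}\rho(t_{w^j},T\setminus U_j)\Big\}>0 .$$
Fix $\eta>0$ such that

$$\frac{L\eta}{1-\lambda}<\varepsilon,\qquad (1+3L)\,\eta<\frac{\ell}{2n}. \tag{6}$$

*Step 2: perturbed trajectories.* Put $\tilde t_\varnothing=b$ and process the words of $W$ one at a time, in order of nondecreasing length. At the word $wi$, let $y=g_i(\tilde t_w)\in A$. Choose $q_{wi}\in G$ such that:

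- $q_{wi}$ lies outside $Z$ and outside all segments $\alpha_v$ chosen earlier.
- $d(y,q_{wi})<\eta$, and $d(y,q_{wi})<d(y,q_v)$ for every $q_v$ chosen earlier.

This is possible because $G$ is dense, the excluded set is closed and nowhere dense, and no earlier $q_v$ lies in $A$. Let $\alpha_{wi}$ be a segment from $y$ to $q_{wi}$, and put $\tilde t_{wi}=\varphi(q_{wi})$. The two conditions ensure that $q_v\notin\alpha_w$ whenever $v\ne w$.

We have $\rho(\tilde t_{wi},F_i\tilde t_w)\le L\eta$. Lemma 5 and (6) therefore give

$$\tilde t_w\in T\setminus E\subset K\quad(w\in W),\qquad \tilde t_{w^j}\in U_j\quad(0\le j\le N). \tag{7}$$

*Step 3: the new encoder.* Choose $R\le\delta/4$ so small that the balls $B(q_w,3R)$ are pairwise disjoint, and each of them misses $Z$ and every $\alpha_v$ with $v\neq w$. Since $\alpha_w$ starts in $A$, its length exceeds $3R$.

Lemma 3 gives a tree $T'$, with a new interval $E_w$ of length $\ell_w$ attached at each $\tilde t_w$, and an encoder $\varphi'$. By part (a) of that lemma, $\varphi'=\varphi$ on $Z$ and (R3) holds. By part (c), every path $\gamma$ has $\varphi'$-cost at most

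$$(1+3L)\operatorname{len}(\gamma)+\sum_{w\in W}\ell_w\operatorname{len}(u_w\circ\gamma). \tag{8}$$

Write $E_\varnothing=E$. By (7), $T'$ consists of $K$ and the intervals $E_w$, $w\in W\cup\{\varnothing\}$, each attached directly to $K$ at $\tilde t_w$.

*Step 4: the new decoders.* Put $g_i'=g_i$ on $K$. On each $E_w$, let $g_i'$ traverse one of the following paths at constant $d_{\varphi'}$-speed. Each path starts at $g_i(\tilde t_w)$, so the pieces fit together.

1. If $wi\in W$, use $\alpha_{wi}$. Along this segment $u_{wi}$ rises monotonically from $0$ to $1$, and all other $u_v$ vanish. By (6) and (8), its cost is at most $(1+3L)\eta+\ell_{wi}<\ell_w$.
2. If $w=w^j$ with $j\ge1$ and $i=i_j$, use the image under $g_i$ of the arc from $\tilde t_w$ to $s_j$, followed by $\gamma_j$. This path lies in $Z$, where $\varphi'=\varphi$. By (M1) and (7), its cost is at most $\ell/8+\ell/4<\ell_w$.
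3. In all other cases, use the constant path.

Cases 1 and 2 are exclusive because no $w^j$ has a proper extension in $W$. Both decoders are constant on $E_{w^0}$. Let $E'$ be the subinterval of $E_{w^0}$ of length $\ell/2$ that contains its free end, and let $K'$ be the closure of $T'\setminus E'$. Then (R1) and (R2) hold.

*Step 5: verification.* On $K$ and on each of the finitely many intervals $E_w$, the map $g_i'$ into $(X,d_{\varphi'})$ has Lipschitz constant less than one. Every arc of $T'$ is a concatenation of arcs in these pieces. This gives (M1).

On $K$ we have $F_i'=F_i$, and $F_1(K)\cup F_2(K)=T$. For $wi\in W$, Lemma 3(b) gives
$$F_i'(E_w)=\varphi'(\alpha_{wi})\supset E_{wi}.$$
This gives (M2).

The new output set is $A'=Z\cup\bigcup_{w\in W}\alpha_w$, which is nowhere dense. This gives (M3).

For (M4), let $x\in X$ and follow a segment of length at most $\delta$ from $x$ to some $x_j\in A'$. If it meets one of the balls $B(q_w,R)$, stop at the first such point and continue to $\alpha_w\subset A'$ by the path of Lemma 2. All the functions $u_v$ are constant on the first piece. Only $u_w$ can vary on the second piece, which stays in $B(q_w,3R)$. The total length is at most $\delta+4R\le2\delta$. By (3) and (8), the cost is at most
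$$2(1+3L)\delta+\frac{\ell}{32}=\frac{3\ell}{32}<\frac{\ell'}{4}. \qquad ∎$$

The number of new edges, and the closeness of the new contraction rate to one, depend on $X$. The bounds (R1) and (R3) do not, and this allows us to pass to the limit.

**Theorem 2.** *Under the standing assumption, there are continuous maps $f_1,f_2:X\to X$ and a compatible metric $d^*$ such that $X=f_1(X)\cup f_2(X)$ and*

$$d^*(f_ix,f_iy)\le d^*(x,y)-d(x,y)\qquad(x,y\in X,\ i=1,2). \tag{9}$$

*In particular, $X$ is a topological fractal with two maps.*

*Proof.* Start with Lemma 4 and apply Theorem 1 repeatedly. Index the resulting models by $k\ge0$, so that the spare edge has length $\ell_k=2^{-k-2}$. The inclusions $K_k\subset T_k\subset K_{k+1}$ are isometric.

Let $(D,\rho)$ be the completion of $\bigcup_kT_k$. By (R1), every point of $D$ is within $2\ell_k$ of $T_k$, so $D$ is compact. By (R3), the encoders $\varphi_k$ converge uniformly to a continuous map $\varphi:X\to D$. By (M2), $\varphi_k(X)=T_k$. Hence the compact set $\varphi(X)$ is dense in $D$, and $\varphi$ is onto. Put
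$$d^*(x,y)=d(x,y)+\rho(\varphi x,\varphi y).$$
This metric is compatible, and it is complete because $X$ is compact.

By (R2), the decoders of all later models agree on $K_k$ with those of model $k$. They therefore define maps $g_1,g_2$ on $\bigcup_kK_k$. Also by (R2), the output sets $A_k=g_1(K_k)\cup g_2(K_k)$ increase, and $\varphi=\varphi_k$ on $A_k$. Thus (M1) gives

$$d^*(g_is,g_it)\le\rho(s,t) \tag{10}$$

on $\bigcup_kK_k$. Each $g_i$ extends to $D$ with the same inequality.

The compact set $g_1(D)\cup g_2(D)$ contains every $A_k$. By (M4), every point of $X$ is within $d$-distance $\ell_k/4$ of $A_k$. Hence $g_1(D)\cup g_2(D)=X$.

Set $f_i=g_i\circ\varphi$. Since $\varphi$ is onto, the images of $f_1$ and $f_2$ cover $X$. By (10),
$$d^*(f_ix,f_iy)\le\rho(\varphi x,\varphi y)=d^*(x,y)-d(x,y).$$
Both maps are therefore weak contractions, and Lemma 1 gives (2). ∎

Inequality (9) says that $d^*$ is an incremental Lyapunov function. Along any input sequence, the $d$-distances between two trajectories sum to at most their initial $d^*$-distance.

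We now drop the standing assumption. Continua with a free arc are already known to be topological fractals [8], [10]. We give a direct argument so that the count of maps can be checked here.

**Theorem 3.** *Every Peano continuum is a topological fractal with at most three maps. If it has no free arc, two maps suffice.*

*Proof.* A single point is trivial. By Theorem 2, it remains to treat a continuum $X$ with a free arc. Identify a compact subinterval of the free arc with $[0,1]$, and put $Y=X\setminus(0,1)$.

The compact set $Y$ is locally connected: near $0$ and $1$ it is a half-open interval, and near its other points it coincides with $X$. A path in $X$ from a point of $Y$ to $[0,1]$ first meets that interval at an endpoint. Hence $Y$ is the union of the components of $0$ and $1$, which may coincide, and these are Peano continua.

By the Hahn–Mazurkiewicz theorem, there is a path $\gamma$ onto $X$ consisting of a loop that fills the component of $0$, one traversal of $[0,1]$, and a loop that fills the component of $1$. Define a continuous surjection $\varphi:X\to[0,1/2]$ by $\varphi(x)=\min\{x,1-x\}$ on $[0,1]$ and $\varphi=0$ on $Y$. Then $\operatorname{len}(\varphi\circ\gamma)=1$.

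Cut $\gamma$ into three paths $\gamma_i:[0,1]\to X$ with $\operatorname{len}(\varphi\circ\gamma_i)=1/3$. The function
$$\sigma_i(\tau)=\tfrac54\operatorname{len}\big(\varphi\circ\gamma_i|_{[0,\tau]}\big)+\tfrac{\tau}{12}$$
is a homeomorphism of $[0,1]$ onto $[0,1/2]$. Put $g_i=\gamma_i\circ\sigma_i^{-1}$ and $f_i=g_i\circ\varphi$. Then (1) holds, and each $\varphi\circ g_i$ is $4/5$-Lipschitz.

For $|w|=n$, the set $f_w(X)$ is the image under some $g_i$ of a set of diameter at most $(4/5)^{n-1}$. Uniform continuity of the $g_i$ gives (2). ∎

Hata proved that a connected attractor of finitely many weak contractions is locally connected [4]. Together with Theorem 3, this gives a complete characterization: *a metrizable continuum is a topological fractal if and only if it is locally connected.*

## VII. Case Studies

### A. Manifolds and Curves

Compact connected topological manifolds of dimension at least two, the Sierpiński carpet, and the Menger curve have no free arcs. Each is therefore the attractor of two weak contractions in a suitable compatible metric. One map never suffices for a space with more than one point, since (1) would make it surjective and contradict (2).

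### B. The Hilbert Cube

Theorem 2 also applies to the Hilbert cube, which shows that a uniform rate cannot be required in the conclusion. If $m$ maps satisfying (1) have a common Lipschitz constant $\lambda<1$, then $X$ is covered by $m^n$ sets of diameter at most $\lambda^n\operatorname{diam}X$. Its Hausdorff dimension, and hence its topological dimension, is then finite. Each finite model in our construction has a rate below one, but the limit need not.

### C. Disconnected Spaces

Every nonempty locally connected compact metric space is a topological fractal. It has finitely many components, and each is a Peano continuum. Take the maps of Theorem 3 for each component, and extend them to the other components by a constant value in their own component. A composition that uses maps belonging to two different components is constant. The remaining compositions satisfy (2).

## VIII. Conclusion

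Every Peano continuum is the attractor of at most three weak contractions in a compatible metric, which answers Hata's question. Without a free arc, two maps suffice and satisfy a dissipation inequality. The proof uses the robustness of stable recurrent models to attach new states while preserving the dynamics already built. We have not determined which continua with a free arc require the third map.
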